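\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ReLU}{ReLU}
\allowdisplaybreaks

\begin{document}
\title{Sampling Is Optimal for Stochastic Feedforward Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic neural network (DNN) of size $S$ can be evaluated and differentiated with $O(S)$ arithmetic operations. For a stochastic feedforward neural network (SFNN) with $N$ binary random units, plain sampling takes $O(S/\varepsilon^2)$ operations to estimate the output probability and $O(NS/\varepsilon^2)$ to estimate its gradient. Many estimators and surrogate models have been designed to close this gap. We prove that in the worst case it cannot be closed: both bounds are optimal up to constant factors whenever $N\ge4\log_2(1/\varepsilon)$ and the number of samples is at most $S$. The lower bounds are unconditional. They hold for every randomized algorithm built from real arithmetic and comparisons, which may be biased and may read all the weights. Even for fair random units and a gradient of constant length, the cost of $M\le N$ forward passes can guarantee a squared cosine of only $\Theta(M/N)$ with the gradient. The main tool is a lifting theorem, which turns statistical lower bounds for a hidden Gaussian vector into lower bounds for randomized algebraic computation trees.
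\end{abstract}

\section{Introduction}\label{sec:intro}

The training of deterministic neural networks (DNNs) rests on the cheap gradient principle: all partial derivatives of a program cost only a constant multiple of one evaluation. This is a theorem of Baur and Strassen for rational functions \cite{BS}, and it extends to ReLU networks \cite{Bolte}. Stochastic feedforward neural networks (SFNNs) \cite{Neal,Tang,Raiko} contain binary random units, and no such principle is known for them. The standard general method is the REINFORCE estimator \cite{Williams}, whose variance grows with the number of random units.

There has been a long search for something better. One line of work designs gradient estimators that use the structure of the network, such as straight-through estimators \cite{Bengio,Raiko}, continuous relaxations \cite{Jang,Maddison}, control variates \cite{MuProp,REBAR} and partial summation \cite{PSA}. Another replaces the network. Lee, Kim, Chong and Shin \cite{Lee} introduced Simplified-SFNN, in which randomness is averaged out one layer above its source, and proposed to train along the chain DNN $\to$ Simplified-SFNN $\to$ SFNN. They proved that the first step can preserve the computed mapping to any accuracy, and supported the second by experiments. Behind both lines lies one question. Is an SFNN really more expensive to evaluate and differentiate than a DNN, or has the right algorithm not been found?

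Classical lower bounds for sampling \cite{CEG} do not answer it. They treat the network as a black box, whereas a surrogate is built from the weights. Access to the weights can help: for wide random networks, the expected output can be estimated faster than by sampling \cite{Wu}. In the other direction, Feischl, Gr\"a{\ss}le and Zehetgruber \cite{FGZ} show, assuming the randomized strong exponential time hypothesis, that no algorithm in the bit model integrates ReLU networks with convergence order above $1/2$. We know of no earlier unconditional bound that matches sampling for algorithms that read the weights.

\medskip\noindent{\bf Contribution.}
We answer the question in the real-arithmetic model, the setting of the Baur--Strassen theorem. For an SFNN of size $S$ with $N$ random units, the forward pass costs $\Theta(S/\varepsilon^2)$ and the backward pass costs $\Theta(NS/\varepsilon^2)$, in the range given in Theorem~\ref{thm:main}. We also determine how well the direction of the gradient can be found with a smaller budget (Theorem~\ref{thm:cos}), and show that deterministic surrogates need quadratic size (Theorem~\ref{thm:det}).

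All three results follow from a lifting theorem (Theorem~\ref{thm:lift}). We hide a Gaussian vector in the low-order digits of the weights. A network can reach one integer combination of its coordinates with $O(k)$ layers. We prove that an arbitrary computation of length $T$ reaches only $O(1+T/k)$ dimensions, and that the vector remains exactly Gaussian in the others.

The closest techniques are those for algebraic computation trees \cite{BenOr}. Grigoriev and Karpinski \cite{GK} and Grigoriev \cite{Grigoriev} proved randomized lower bounds, including $\Omega(n^2)$ for knapsack, by studying the product of the tested polynomials near the vertices of an arrangement. We borrow that starting point, together with the classical combination of the Baur--Strassen theorem and the degree bound \cite{Strassen}. Those results concern exact membership problems, where the tests have to vanish on given hyperplanes. An estimator has no such obligation, and a different argument is needed to limit what it learns. (See \cite{CG} for approximate computation of piecewise polynomials.) Our argument uses the linear fibers of forms with singular Hessian, which go back to Gordan and Noether \cite{GN,deBondt}.

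\section{Simple Estimators for SFNN}\label{sec:simple}

\subsection{Preliminaries for SFNN}

As in most experiments of \cite{Lee} with fully connected networks, only the first hidden layer is stochastic. Given the input $x$, it is a vector $h\in\{0,1\}^N$ of independent bits with $p_i=P(h_i=1\mid x)\in(0,1)$. We fix $x$ and give $p$ to the algorithm, so the activation function that produces $p$ plays no role. The remaining hidden layers consist of deterministic ReLU units and may be sparsely connected. The output $y$ is a binary unit of the clipped ReLU type of \cite{Lee}:
\[
f(h):=P(y=1\mid h)=\rho(\text{affine function of the last hidden layer}),
\]
where $\rho(z)=\min\{\max\{z,0\},1\}$. The \emph{size} $S$ is the number of units and connections from the stochastic layer upward.

The forward pass asks for $\mu=P(y=1\mid x)=\E f(h)$. The backward pass asks for the gradient $\nabla\mu$ with respect to $p$, which is the signal sent to the parameters below the random units. It has the same direction as the log-likelihood gradient $\nabla\log\mu$. We measure it in the norm
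\[
\|a\|_p^2=\sum_i p_i(1-p_i)a_i^2 .
\]
This is the dual of the Fisher norm, so it does not depend on how the $p_i$ are parametrized. For fair units it is half the Euclidean norm $\|a\|$.

\subsection{Algorithms and the cost of sampling}\label{sec:model}

A \emph{tree} is an algebraic computation tree. Each step reads an input, loads a real constant, applies one of $+,-,\times,\div$ to two earlier values, or branches on whether an earlier value is positive. Division by zero never occurs, and each leaf outputs a list of computed values. An \emph{algorithm of cost $T$} is a Borel probability distribution over trees of depth at most $T$. It may be designed for one architecture, and its inputs are $p$ and all weights and biases. In particular, it can use random real numbers with any joint distribution. An \emph{$\varepsilon$-estimator} is an algorithm whose error on every input is at most $\varepsilon$ with probability at least $2/3$. The error is measured by $|\cdot|$ for $\mu$ and by $\|\cdot\|_p$ for $\nabla\mu$.

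Drawing $h$ and computing $f(h)$ costs $O(S)$. Hence $\mu$ has an $\varepsilon$-estimator of cost $O(S/\varepsilon^2)$. The REINFORCE vector, with coordinates
\[
f(h)\,\frac{h_i-p_i}{p_i(1-p_i)},
\]
has mean $\nabla\mu$ and expected squared $\|\cdot\|_p$-norm at most $N$. The average $v$ of $M$ copies therefore satisfies $\E\|v-\nabla\mu\|_p^2\le N/M$, which gives an $\varepsilon$-estimator of cost $O(NS/\varepsilon^2)$. If the units are fair and $\|\nabla\mu\|_p\ge1/4$, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:upper}
\E\cos^2(v,\nabla\mu)\ \ge\ \frac{\|\nabla\mu\|_p^2}{\E\|v\|_p^2}\ \ge\ \frac{M}{M+16N}.
\end{equation}
Throughout, the cosine is defined to be $0$ when one of its arguments is $0$.

\section{Lower Bounds for SFNN via Lifting}\label{sec:lower}

\subsection{The forward and backward passes}

In the following theorems, $c$, $C$ and $\varepsilon_0$ are positive universal constants.

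\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le\varepsilon_0$, $N\ge4\log_2(1/\varepsilon)$ and $S\ge CN$. Each of the following holds for some architecture with $N$ stochastic hidden units and size at most $S$.
\begin{enumerate}
\item[(a)] Every $\varepsilon$-estimator of $\mu$ has cost at least $cS\min\{1/\varepsilon^2,\,S\}$.
\item[(b)] Every $\varepsilon$-estimator of $\nabla\mu$ has cost at least $cS\min\{N/\varepsilon^2,\,S\}$.
\end{enumerate}
\end{theorem}

At constant accuracy and with $N$ proportional to $S$, the value costs $\Theta(S)$ and the gradient costs $\Theta(S^2)$. Thus the cheap gradient principle fails by the largest possible factor. The networks in (b) have rarely firing units. The next theorem shows that the factor $N$ is also present for fair units, and even if only a weakly correlated direction is wanted.

\begin{theorem}\label{thm:cos}
Let $N\ge1$ and $S\ge CN$. There is an architecture with $N$ stochastic hidden units and size at most $S$ with the following property. For every algorithm of cost $T\ge S$ with output $v\in\R^N$, there are weights and biases such that, at $p=(\frac12,\dots,\frac12)$,
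\[
\|\nabla\mu\|_p\ge\frac14\qquad\text{and}\qquad \E\cos^2(v,\nabla\mu)\le\frac{CT}{NS}.
\]
\end{theorem}

This matches \eqref{eq:upper} for every budget between $1$ and $N$ forward passes.

\begin{theorem}\label{thm:det}
For $S\ge C$ there is an architecture of size at most $S$ on which every deterministic $\frac14$-estimator of $\mu$ has cost at least $cS^2$.
\end{theorem}

These results locate the cost in the chain DNN $\to$ Simplified-SFNN $\to$ SFNN. Simplified-SFNN passes $\E s(\ip wh+b)$ to the units above the stochastic layer, for a smooth function $s$. For the admissible choice $s(z)=z+z^2/2$, this equals $s(\ip wp+b)+\frac12\sum_iw_i^2p_i(1-p_i)$. That model can therefore be evaluated and differentiated exactly at cost $O(S)$. By Theorem~\ref{thm:cos}, no surrogate that can be built and differentiated at this cost guarantees a squared cosine above $O(1/N)$ with the SFNN gradient. A random direction achieves $1/N$.

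\subsection{The hard networks}\label{sec:nets}

For an integer $k\ge1$, put
\[
K=k+\lceil\log_2N\rceil+2,\qquad \eta=2^{-K},\qquad A=\{\eta,2\eta,\dots,2^k\eta\}.
\]
Let $\phi$ be the $(K+1)$-fold composition of $z\mapsto2\ReLU(z)-4\ReLU(z-\frac12)$. This is the sawtooth network of \cite{Telgarsky}. It has size $O(K)$, and
\[
\phi(z)=\frac2\eta\dist(z,\eta\mathbb Z)\qquad(0\le z\le1).
\]
Both networks below have output $f(h)=\rho(\Lambda\, b(h))$, where $\Lambda>0$ is a gain. Apart from $\Lambda$, their only free parameters form a vector $\theta\in\R^d$. We will take
\[
\theta=m+\delta g,\qquad m\in A^d,\quad g\in\R^d,\quad\delta>0.
\]
The formulas for $b(h)$ in terms of $g$ hold whenever $\delta\|g\|_1<\eta/4$.

\paragraph{The summing network.}
Let $d=N$, let all units be fair, and write $\xi=2h-\one$. Set
\[
b(h)=\phi\Big(\frac12+\frac\eta4+\ip\xi\theta\Big)-\frac12=\frac{2\delta}\eta\ip\xi g .
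\]
The last equality holds because $\ip\xi m$ is a multiple of $\eta$ of absolute value at most $1/4$. The size is $O(N+k)$. Moreover $\nabla\mu=2\E[\xi f]$ and $\|\nabla\mu\|_p=\|\E[\xi f]\|$. As $\delta\to0$ and $\Lambda\delta\to\infty$, the vector $\E[\xi f]$ tends to
\begin{equation}\label{eq:G}
G(g)=\E_\xi\big[\xi\,1\{\ip\xi g>0\}\big].
\end{equation}

\paragraph{The selecting network.}
Let $J\ge4$ be a power of two, let $d=2nJ$, and write $\theta=(\theta_{ij},\theta'_{ij})$ and $g=(u_{ij},w_{ij})$ for $i\le n$, $j\le J$. A group of $\log_2J$ fair units selects an index $j$. The indicators of all $J$ indices take size $O(J)$: first detect the patterns on each half of the group, and then take pairwise conjunctions.

In the \emph{backward version}, $n$ further units fire with probability $\pi_0=1/(2n)$ each. The value $h'_i=\ReLU(2h_i-\sum_{l\le n}h_l)$ indicates that unit $i$ is the only one of them to fire. In the \emph{forward version}, $n=1$ and $h'_1=1$. Any other stochastic units are left unconnected. Let $e_{ij}$ be the conjunction of $h'_i$ and the indicator of $j$, and set
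\[
b(h)=\phi\Big(\sum_{i,j}e_{ij}\theta_{ij}\Big)-\phi\Big(\sum_{i,j}e_{ij}\theta'_{ij}\Big)
=\frac{2\delta}{\eta}\sum_{i,j}e_{ij}\big(|u_{ij}|-|w_{ij}|\big).
\]
The size is $O(N+nJ+k)$. Let $\widetilde Y_i=\E[f\mid h'_i=1]$. In the forward version $\mu=\widetilde Y_1$. In the backward version $\mu=\sum_{i\le n}\widetilde Y_i\,p_i\prod_{l\le n,\,l\ne i}(1-p_l)$, so
\begin{equation}\label{eq:grad}
(\partial\mu/\partial p_i)_{i\le n}=(1-\pi_0)^{n-2}(I-\pi_0\one\one^\top)\widetilde Y .
\end{equation}
As $\delta\to0$ and $\Lambda\delta\to\infty$, the vector $\widetilde Y$ tends to $Y(g)$, where
\begin{equation}\label{eq:Y}
Y_i(g)=\frac1J\sum_{j\le J}1\{|u_{ij}|>|w_{ij}|\}.
\end{equation}

\subsection{Why does reading the weights not help?}

The networks first add weights and then remove the grid part once, at cost $O(k)$. Removing it from each weight separately costs $O(dk)$. This resembles a homomorphic time-lock puzzle \cite{MT}, but here no hardness assumption is needed to exclude a shortcut.

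A \emph{fibration} of $\R^d$ is a Borel set $U$ of full measure with a measurable choice of orthogonal projections $\Pi(g)$, $g\in U$, such that:
\begin{enumerate}
\item[(F1)] For $g\in U$, the \emph{fiber} $g+\im\Pi(g)$ lies in $U$, and $\Pi$ is constant on it.
\item[(F2)] If $g$ and $g'$ are independent standard Gaussian vectors, then
\[g^*=(I-\Pi(g))g+\Pi(g)g'\]
is standard Gaussian.
\end{enumerate}
Its \emph{codimension} at $g$ is $d-\rank\Pi(g)$. For example, $r$ adaptive linear measurements of $g$ define a fibration of codimension at most $r$. We call a function \emph{fiberwise constant} if it is constant on each fiber.

\begin{theorem}[Lifting]\label{thm:lift}
Let $A$ be any set of $2^k$ real numbers, $k\ge1$, and consider a tree of depth at most $T$ on $\R^d$, $T\ge1$. For every $m\in A^d$ there are a number $r_m$ and a fibration of codimension everywhere at most $r_m$ such that:
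\begin{enumerate}
\item[(i)] For each fiber and each output coordinate $v_i$, either $v_i(m+\delta g)=0$ for every $g$ in the fiber and all small $\delta>0$, or there are $e\in\mathbb Z$ and $a\neq0$ with
\[
v_i(m+\delta g)=\delta^e(a+o(1))\quad\text{as }\delta\downarrow0,\qquad\text{for every $g$ in the fiber.}
\]
\item[(ii)] The average of $r_m$ over $m\in A^d$ is at most $1+19T/k$.
\end{enumerate}
\end{theorem}

By (i), the limit of a bounded output is fiberwise constant, and so is the limiting direction of any output. For the grid of Section~\ref{sec:nets}, binary search recovers $r$ coordinates of $\delta g$ at cost $O(rk)$, so the order $T/k$ cannot be improved.

\section{Extensions of the Lower Bounds}

\subsection{Extension to sigmoid and other analytic functions}

Fix finitely many real-analytic functions $\R\to\R$, such as the sigmoid, $\exp$ and $\sin$. An \emph{analytic call} applies one of them to a value that was computed without division and without the parameters of the output unit.

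\begin{theorem}\label{thm:analytic}
Theorems~\ref{thm:main}--\ref{thm:det} remain true, with other constants, if analytic calls are allowed and an algorithm with at most $T$ steps and at most $E$ calls is assigned the cost $T+ES$.
\end{theorem}

Some such charge is necessary, since one call to $\sin$ can replace the sawtooth. The theorem covers the Simplified-SFNN estimator of \cite{Lee} with $M$ samples, fixed scaling constants and an exact sigmoid. On the summing network it makes $O(M)$ calls, so it can guarantee a squared cosine of only $O(M/N)$.

\subsection{Extension to bounded weights}

The proofs of Theorems~\ref{thm:main}--\ref{thm:det} let $\delta\to0$ and $\Lambda\to\infty$. If the output is the hard decision $1\{b(h)>0\}$, the same proofs need no gain, and all connection weights lie in $[-4,4]$. For a large class of algorithms, we can keep the continuous output and avoid both limits.

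Fix $\Lambda=4^k$ and implement it by $2k$ layers that each double $\ReLU(b(h))$. All connection weights then lie in $[-4,4]$ for $\theta\in[0,1]^d$. Regard $\theta$ as the only input. Call an algorithm \emph{linear} if it multiplies and divides only by constants, which may depend on its random choices and on earlier branches. This includes every estimator that combines values and gradients of $f$ using points and coefficients drawn independently of $\theta$. With fixed hyperparameters, REINFORCE, straight-through, Gumbel-softmax, MuProp and REBAR have this form.

\begin{theorem}\label{thm:bounded}
For linear algorithms, Theorems~\ref{thm:main} and~\ref{thm:cos} hold on these networks, with other constants and with $\theta$ restricted to $[0,1]^d$.
\end{theorem}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:lift}}\label{sec:liftproof}

For a nonzero polynomial $Q$, let $\low_mQ$ be the nonzero homogeneous part of least degree of $g\mapsto Q(m+g)$. This operation is multiplicative. The \emph{Hessian rank} of a polynomial is the maximum rank of its Hessian matrix. We need two lemmas, which are proved in Sections~\ref{sec:degree} and~\ref{sec:hessian}.

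\begin{lemma}\label{lem:degree}
Let $Q\neq0$ be a real polynomial in $d$ variables computed with $L$ multiplications and any number of linear operations. Let $r(m)$ be the Hessian rank of $\low_mQ$. For every finite nonempty $A\subset\R$,
\[
\sum_{m\in A^d}|A|^{r(m)}\le8^{L+1}|A|^{d+1}.
\]
\end{lemma}

\begin{lemma}\label{lem:hessian}
Let $F\ne0$ be a real homogeneous polynomial of degree different from $1$, with Hessian $H$ and Hessian rank $r$. Let $U=\{g:F(g)\ne0,\ \rank H(g)=r\}$, and let $\Pi(g)$ be the orthogonal projection onto $\ker H(g)$. Then $(U,\Pi)$ is a fibration of codimension $r$, and $F$ is fiberwise constant.
\end{lemma}

Discard the leaves that no input reaches. At most $2^T$ remain. Along the path to a leaf $\ell$, represent each value as a fraction $P/R$ of polynomials, using the usual rules without cancellation. Each step takes at most three multiplications. No $R$ is the zero polynomial, because some input reaches $\ell$ without dividing by zero.

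Let $Q_\ell$ be the square of the product of all nonzero $P$ and $R$ on the path. It is computed with at most $5T$ multiplications. Let $r_\ell(m)$ be the Hessian rank of $F_\ell=\low_mQ_\ell$, and put $r_m=\max_\ell r_\ell(m)$. For uniform $m$, Lemma~\ref{lem:degree} gives
\[
\E_m2^{kr_m}\le\sum_\ell\E_m2^{kr_\ell(m)}\le2^T\,8^{5T+1}\,2^k\le2^{19T+k}.
\]
Jensen's inequality proves (ii).

Now fix $m$. The degree of $F_\ell$ is even, so Lemma~\ref{lem:hessian} provides a fibration $(U_\ell,\Pi_\ell)$. On each of its fibers $F_\ell$ is a nonzero constant. A polynomial factor of a nonzero constant is constant, so every $\low_mP$ and $\low_mR$ is a nonzero constant on the fiber. For $g\in U_\ell$, each value on the path with $P\ne0$ therefore satisfies
\begin{equation}\label{eq:lead}
\frac PR(m+\delta g)=\delta^e\Big(\frac{\low_mP(g)}{\low_mR(g)}+o(1)\Big),
\end{equation}
where $e$ does not depend on $g$ and the leading coefficient is fiberwise constant.

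Let $V_\ell$ be the set of $g\in U_\ell$ such that $m+\delta g$ reaches $\ell$ for all small $\delta>0$. These sets are disjoint. By \eqref{eq:lead}, membership is decided by the signs of the leading coefficients, so $V_\ell$ is a union of fibers. If $g\in\bigcap_\ell U_\ell$, then some leaf $\ell$ is reached along a sequence $\delta\to0$, and \eqref{eq:lead} shows that $g\in V_\ell$. Hence $U=\bigcup_\ell V_\ell$ has full measure.

Define $\Pi=\Pi_\ell$ on $V_\ell$. Then (F1) holds, and \eqref{eq:lead} gives (i). Write $g^*_\ell$ for the resampled vector of $(U_\ell,\Pi_\ell)$. Almost surely, $g\in V_\ell$ if and only if $g^*_\ell\in V_\ell$. So for every Borel set $B$,
\[
\Pr[g^*\in B]=\sum_\ell\Pr[g^*_\ell\in B\cap V_\ell]=\sum_\ell\Pr[g\in B\cap V_\ell]=\Pr[g\in B].
\]
This is (F2), and the proof is complete.\qed

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:cos} and~\ref{thm:det}}\label{sec:mainproof}

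The next two lemmas, proved in Sections~\ref{sec:means} and~\ref{sec:dir}, are the statistical bounds that we lift. In both, $g$ is standard Gaussian and $v$ is a fiberwise constant function of $g$. The fibration and $v$ may depend on further randomness independent of $g$. We write $\bar r$ for the expected codimension.

\begin{lemma}\label{lem:means}
Let $Y$ be as in \eqref{eq:Y} and let $\sigma=\sqrt{n/J}$. If $\bar r\le nJ/16$, then
\[\Pr\big[\|v-Y\|>\sigma/20\big]>4\cdot10^{-4}.\]
\end{lemma}

\begin{lemma}\label{lem:dir}
Let $G$ be as in \eqref{eq:G}. Then $\|G(g)\|\ge1/\sqrt{12}$ for $g\ne0$, and
\[\E\cos^2(v,G)\le(4\bar r+12)/N.\]
\end{lemma}

\paragraph{The common reduction.}
Take $k=\lfloor c_1S\rfloor$, and for the selecting network require $nJ\le c_1S$. If $c_1$ is a small constant and $C$ is large, the networks have size at most $S$.

Given $\theta$, let $\theta_1$ be its first coordinate. Set $\Lambda=\phi(\theta_1)^{-2}$, or $\Lambda=1$ if $\phi(\theta_1)=0$. All parameters of the network can then be computed from $\theta$ in $O(S)$ steps. Thus an algorithm of cost $T$ becomes an algorithm with input $\theta$ and cost $T'=O(T+S)$. This remains true after $O(1)$ repetitions and $O(S)$ further steps. For $\theta=m+\delta g$ with $g_1\ne0$ and $\delta$ small, we have $\Lambda=(\eta/(2\delta g_1))^2$. Hence $\Lambda\delta\to\infty$ as $\delta\to0$, and the limits \eqref{eq:G} and \eqref{eq:Y} apply.

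Choose the tree, a uniform $m\in A^d$ and a standard Gaussian $g$ independently. Theorem~\ref{thm:lift} gives a random fibration\footnote{Its construction is semialgebraic in $g$ and in the constants of the tree, so it is jointly measurable.} with
\begin{equation}\label{eq:rbar}
\bar r\le1+19T'/k\le C_2(T/S+1).
\end{equation}
The constant $C_2$ does not increase when $C$ is increased or $\varepsilon_0$ is decreased.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Use the selecting network, in the forward version for (a) and in the backward version with $n=\lfloor N/2\rfloor$ for (b). Let $J$ be the largest power of two not exceeding $\min\{(1000\varepsilon)^{-2},c_1S/n\}$. Then $\log_2J\le N/2$, so there are enough stochastic units. By the choice of $\varepsilon_0$ and $C$, we may assume $J\ge4$ and $nJ\ge32C_2$.

Run the estimator an odd constant number $t$ of times and take the coordinatewise median. For large $t$, at least $3t/5$ runs have error at most $\varepsilon$, except with probability $10^{-4}$. In each coordinate, at least half of the runs err as much as the median, and at least $t/10$ of these are accurate runs. Summing over coordinates, the median has squared error at most $10\varepsilon^2$, and so error at most $4\varepsilon$.

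In case (a), this is an estimate of $\widetilde Y$. In case (b), invert \eqref{eq:grad} in $O(n)$ steps, using $(I-\pi_0\one\one^\top)^{-1}=I+2\pi_0\one\one^\top$. The eigenvalues of $I-\pi_0\one\one^\top$ are at least $1/2$, and
\[
\tfrac12\sqrt{\pi_0(1-\pi_0)}\,(1-\pi_0)^{n-2}\ge\tfrac14\sqrt{\pi_0}\ge\frac1{6\sqrt n}.
\]
In both cases, after clipping to $[0,1]^n$, we have an output $v$ such that for every $\theta$,
\begin{equation}\label{eq:acc}
\|v-\widetilde Y\|\le24\varepsilon\sqrt n\le\sigma/40\qquad\text{with probability at least }1-10^{-4}.
\end{equation}

Let $\delta\to0$. Almost surely $\widetilde Y\to Y$, and $v$ tends to a fiberwise constant $\bar v$. Fatou's lemma gives $\Pr[\|\bar v-Y\|>\sigma/20]\le10^{-4}$. By Lemma~\ref{lem:means}, $\bar r>nJ/16$. With \eqref{eq:rbar} and $nJ\ge32C_2$, this yields $T\ge SnJ/(32C_2)$. Both claims follow, since $nJ\ge\frac12\min\{n(1000\varepsilon)^{-2},c_1S\}$.\qed

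\paragraph{Proof of Theorem~\ref{thm:cos}.}
Use the summing network and let $\delta\to0$. Almost surely $\nabla\mu\to2G(g)$, and the normalized output tends to a fiberwise constant $\bar v$, which is a unit vector or zero. By Lemma~\ref{lem:dir} and bounded convergence,
\[
\Pr\big[\|\nabla\mu\|_p\ge\tfrac14\big]\to1,\qquad
\E\cos^2(v,\nabla\mu)\to\E\cos^2(\bar v,G)\le\frac{4\bar r+12}N .
\]
The first event depends only on $\theta$. Fix a small $\delta$ and average over $\theta$ conditioned on this event. We find a $\theta$ with $\|\nabla\mu\|_p\ge1/4$ for which the expectation over the algorithm alone is at most $(4\bar r+13)/N$. Now apply \eqref{eq:rbar} and $T\ge S$.\qed

\paragraph{Proof of Theorem~\ref{thm:det}.}
Use the forward selecting network, with $J$ the largest power of two not exceeding $c_1S$ and $N=\log_2J$. Choose $m$ with $r_m\le C_2(T/S+1)$, and choose $g\in U$ with $g_1\ne0$.

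The space $\im\Pi(g)\cap\{w=0\}$ has dimension at least $J-r_m$, so it contains a vector $z$ with at least $J-r_m$ nonzero coordinates. For large $t$, the point $g+tz$ has nonzero first coordinate and $Y_1(g+tz)\ge1-r_m/J$. Exchanging the roles of $u$ and $w$ gives a point of the same fiber with nonzero first coordinate and $Y_1\le r_m/J$. The limiting output is the same at both points and is within $1/4$ of both values. Hence $r_m\ge J/4$, and $T\ge cS^2$.\qed

\subsection{Proof of Theorem~\ref{thm:analytic}}

In the common reduction, all parameters except those of the output unit are affine in $\theta$. So every call is applied to a value that is computed from $\theta$ without division. Such a value is represented as $P/1$, and we represent the result of the call as $s(P)/1$. All numerators and denominators are now real-analytic on $\R^d$. Those that are not identically zero have a nonzero Taylor series at every $m$. Thus $\low_m$ is still defined and multiplicative, and Section~\ref{sec:liftproof} applies once Lemma~\ref{lem:degree} is replaced.

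Reverse-mode differentiation computes $\lambda\nabla Q_\ell(z)$ with $O(T')$ multiplications from $z$, $\lambda$ and the $O(E)$ numbers $s(P(z))$ and $s'(P(z))$. Regard these numbers as free variables $y$. We obtain a polynomial map $\Psi(z,\lambda,y)$. In Section~\ref{sec:degree}, take $\Gamma$ to be the Zariski closure of $\{(z,\Psi(z,\lambda,y))\}$. It is irreducible, has degree $2^{O(T')}$ and has dimension at most $d+1+O(E)$. It contains $(z,\lambda\nabla Q_\ell(z))$ for all real $z$ and $\lambda$. The limit taken there shows that $\Gamma_m$ contains $\nabla F_\ell(g)$ for real $g$, and hence for complex $g$ by Zariski density.

The same counting now gives $\bar r\le1+O(E)+O(T'/k)$. This is \eqref{eq:rbar} with $T+ES$ in place of $T$, and the remaining arguments are unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

We may assume $T\le S^2$, since otherwise there is nothing to prove. Use the reductions of Section~\ref{sec:mainproof} with $\Lambda=4^k$ and $\delta=\eta2^{-k}$. Taking medians, inverting \eqref{eq:grad} and clipping preserve linearity. Append a sign test for each output coordinate, and let $T'$ be the resulting depth. The numbers $N$, $d$, $T'$ and $1/\sigma$ are polynomially bounded in $k$, and $k$ is large when $C$ is large. Call a quantity \emph{negligible} if it is $2^{-\Omega(k)}$.

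Except with negligible probability, $\delta\|g\|_1<\eta/4$, and then $\theta\in[0,1]^d$. In that case $f=\rho(2^{k+1}\beta)$, where $\beta$ is $\ip\xi g$, or $|u_{ij}|-|w_{ij}|$, or $0$. For each $h$, the event $0<\beta<2^{-k-1}$ has probability $O(2^{-k})$. So the mean squared distances from $\widetilde Y$ to $Y$ and from $\E[\xi f]$ to $G$ are negligible.

Given the tree and $m$, we simulate the tree by linear measurements of $g$. Let $V$ be the span of the directions measured so far, and let $P_V$ be the projection onto it. At a test of an affine function $\psi(\theta)=\ip a\theta+a_0$, put $a^\perp=a-P_Va$ and $\bar\psi=\psi(m+\delta P_Vg)$. Let $B=2^{k/2}$.
\begin{itemize}
\item If $|\bar\psi|\ge B\delta\|a^\perp\|$, branch according to $\bar\psi$.
\item Otherwise measure $\ip ag$, add $a$ to $V$, and branch according to $\psi(\theta)$.
\end{itemize}
By induction, $g-P_Vg$ is standard Gaussian on $V^\perp$ given the measurements so far. Also, translating $g$ within the final $V^\perp$ does not change the simulation. So the projection onto the final $V^\perp$ defines a fibration.

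At each test, $\psi(\theta)-\bar\psi=\delta\|a^\perp\|Z$, where $Z$ is standard normal given the past. Except with negligible probability, every such $Z$ has $|Z|\le k$. On this event the simulation follows the true path. Each output coordinate then equals a fiberwise constant number times a factor in $[1-k/B,1+k/B]$. Moreover, each measured test satisfies
\begin{equation}\label{eq:slab}
|\psi(\theta)|\le2B\delta\|a^\perp\|.
\end{equation}

Fix a leaf and a choice of the first $r$ measured tests on its path. There are at most $4^{T'}$ choices, and each determines the vectors $a$ and $a^\perp$. The matrix with rows $a/\|a^\perp\|$ has Gram determinant $1$. By the Cauchy--Binet formula, it has an $r\times r$ minor of absolute value at least $d^{-r/2}$. Once the other $d-r$ coordinates of $\theta$ are fixed, the constraints \eqref{eq:slab} confine the $r$ coordinates of this minor to volume at most $(4B\delta\sqrt d)^r$. The coordinates of $\theta$ are independent, with densities at most
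\[
2^{-k}\Big(\frac1{\delta\sqrt{2\pi}}+\frac1\eta\Big)\le\frac{2^{-k}}\delta .
\]
So these constraints hold with probability at most $(4\sqrt d\,2^{-k/2})^r\le2^{-kr/4}$.

A union bound with $r=\lceil8T'/k\rceil+1$ shows that the codimension is less than $r$, except with negligible probability. Hence $\bar r\le8T'/k+3$, which again gives $\bar r=O(T/S+1)$. Apply Lemmas~\ref{lem:means} and~\ref{lem:dir} to the fiberwise constant approximation of the output. In the first case, the negligible errors fit between the constants of \eqref{eq:acc} and those of Lemma~\ref{lem:means}. In the second, they add less than $1/N$ to the expected squared cosine. Both proofs then end as before.\qed

\subsection{Proof of Lemma~\ref{lem:degree}}\label{sec:degree}

We use the following classical facts; see \cite[Chapters 7 and 8]{BCS}. The degree of a complex affine variety is the sum of the degrees of its irreducible components.
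\begin{itemize}
\item If a polynomial is computed with $L$ multiplications, then all its first partial derivatives are computed together with $3L$ multiplications \cite{BS}.
\item The graph of a polynomial map computed with $L$ multiplications has degree at most $2^L$ \cite{Strassen}.
\item Degree does not increase on intersecting with a hyperplane, or on taking the closure of a linear image \cite{Heintz}.
\end{itemize}

Let $\Gamma\subset\CC^d\times\CC^d$ be the Zariski closure of
\[\{(z,\lambda\nabla Q(z)):z\in\CC^d,\ \lambda\in\CC\}.\]
It is irreducible of dimension at most $d+1$. Applying the three facts to $\lambda Q(z)$ gives $\deg\Gamma\le8^{L+1}$.

Let $\Gamma_m=\{y:(m,y)\in\Gamma\}$, which contains $0$. Let $F=\low_mQ$ have degree $D$. If $D\ge1$, then for every $g\in\CC^d$,
\[
\big(m+\delta g,\ \delta^{1-D}\nabla Q(m+\delta g)\big)\longrightarrow\big(m,\nabla F(g)\big)\qquad(\delta\to0).
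\]
So $\Gamma_m$ contains the image of $\nabla F$, which has dimension $r(m)$. If $D=0$, then $r(m)=0$. In both cases $\dim\Gamma_m\ge r(m)$.

Give a finite family of irreducible varieties the weight $\sum_V\deg(V)\,|A|^{\dim V}$. Start with the family $\{\Gamma\}$. For $i=1,\dots,d$ in turn, replace each member $V$ by the irreducible components of the sets $V\cap\{z_i=a\}$, $a\in A$. If $z_i$ is constant on $V$, this keeps or deletes $V$. Otherwise each of the $|A|$ intersections has smaller dimension than $V$ and degree at most $\deg V$. So the weight never increases.

At the end, each member lies over a single $m\in A^d$, and the members over $m$ cover $\{m\}\times\Gamma_m$. One of them has dimension at least $r(m)$. Hence $\sum_m|A|^{r(m)}\le\deg(\Gamma)\,|A|^{d+1}$.\qed

\subsection{Proof of Lemma~\ref{lem:hessian}}\label{sec:hessian}

The first two steps follow the classical theory of singular Hessians \cite{GN,deBondt}. The set $U$ is open and has full measure, and $\Pi$ is smooth on it. Write $\mathcal K(g)=\ker H(g)$ and $D=\deg F$.

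\paragraph{The fibers are affine.}
Fix $g\in U$. By the constant rank theorem, $\nabla F$ maps a neighborhood of $g$ onto an $r$-dimensional submanifold, with connected level sets of dimension $d-r$. The tangent space of the image at $\nabla F(z)$ is $\im H(z)=\mathcal K(z)^\perp$. So $\mathcal K$ is constant on each level set. It is also the tangent space of that level set. The level set through $g$ is therefore an open part of $g+\mathcal K(g)$, and the polynomial map $\nabla F$ is constant on all of $g+\mathcal K(g)$. Euler's identity $H(g)g=(D-1)\nabla F(g)$ shows that $\nabla F(g)\perp\mathcal K(g)$. Hence $F$ is constant on $g+\mathcal K(g)$ too.

Fix $a\in\R^d$, let $w(z)=\Pi(z)a$, and let $W(z)$ be the Jacobian matrix of $w$. Differentiating $\nabla F(z+tw(z))=\nabla F(z)$ in $z$ gives
\begin{equation}\label{eq:H}
H\big(z+tw(z)\big)\big(I+tW(z)\big)=H(z)\qquad(z\in U,\ t\in\R).
\end{equation}
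So $H$ has rank at least $r$, and hence exactly $r$, on all of $g+\mathcal K(g)$. Its kernel there contains $\mathcal K(g)$, because $\nabla F$ is constant, and so equals $\mathcal K(g)$. This proves (F1).

\paragraph{Sliding along the fibers preserves volume.}
The map $\Phi_a(z)=z+\Pi(z)a$ is a smooth bijection of $U$ with inverse $\Phi_{-a}$. Identity \eqref{eq:H} is polynomial in $t$, so it holds for complex $t$. Suppose that $(I+tW(z))y=0$ with $t\in\CC$ and $y\in\CC^d$. Then $H(z)y=0$. Since $w$ is fiberwise constant, $W(z)$ vanishes on the kernel of $H(z)$, and so $y=0$. Thus the polynomial $\det(I+tW(z))$ has no complex root and is identically $1$. Hence $\Phi_a$ preserves Lebesgue measure.

\paragraph{Resampling preserves the Gaussian measure.}
On pairs $(g,g')$, use the coordinates $(g,a)$ with $a=g'-g$. By Fubini's theorem, both maps
\[
(g,a)\mapsto(\Phi_a(g),a)\qquad\text{and}\qquad(g,a)\mapsto\big(g,(I-2\Pi(g))a\big)
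\]
preserve Lebesgue measure on $U\times\R^d$. In the original coordinates, the first followed by the second is
\[
(g,g')\mapsto\big((I-\Pi)g+\Pi g',\ (I-\Pi)g'+\Pi g\big),\qquad\Pi=\Pi(g).
\]
This bijection also preserves $\|g\|^2+\|g'\|^2$, so it preserves the standard Gaussian measure on $\R^{2d}$. Its first component is $g^*$, which proves (F2).\qed

\subsection{Proof of Lemma~\ref{lem:means}}\label{sec:means}

Let $q_i(g)=\sum_j(u_{ij}^2-w_{ij}^2)=g^\top B_ig$. Then $\sum_iB_i^2=I$ and $\E q_i^2=2\|B_i\|_F^2=4J$. Let $\bar q(g)=\E_{g'}q(g^*)$, which is fiberwise constant. Given $g$, the vector $g^*$ is Gaussian with covariance $\Pi$, so $q_i(g^*)$ has variance at least $2\|\Pi B_i\Pi\|_F^2$. By (F2),
\[
\E\|\bar q\|^2\le2\,\E\sum_i\big(\|B_i\|_F^2-\|\Pi B_i\Pi\|_F^2\big)\le4\,\E\sum_i\tr\big((I-\Pi)B_i^2\big)=4\bar r.
\]
For any square-integrable fiberwise constant $z$, property (F2) also gives
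\[
\E\ip{z(g)}{q(g)}=\E\ip{z(g^*)}{q(g^*)}=\E\ip{z(g)}{\bar q(g)}.
\]
Thus $q-\bar q$ is orthogonal to every such $z$, and $\E\|q-\bar q\|^2\le\E\|q\|^2=4nJ$.

Put $X=Y-\frac12\one$, so that $\E\|X\|^2=\sigma^2/4$ and $\E\|X\|^4\le3\sigma^4/16$. For independent standard normal $u,w$, we have $\E[1\{|u|>|w|\}(u^2-w^2)]=\frac12\E|u^2-w^2|=2/\pi$. Hence $\E\ip Xq=2n/\pi$.

Let $v'$ and $Y'$ be the projections of $v$ and $Y$ onto the ball of radius $2\sigma$ around $\frac12\one$. Since $v'$ is bounded and fiberwise constant,
\[
\E\ip{Y-v'}{q-\bar q}=\E\ip X{q-\bar q}\ge\frac{2n}\pi-\sigma\sqrt{\bar r}\ge\Big(\frac2\pi-\frac14\Big)n.
\]
The Cauchy--Schwarz inequality gives $(\E\|Y-v'\|^2)^{1/2}\ge(\frac1\pi-\frac18)\sigma>0.19\,\sigma$.

On the other hand, $\|Y'-v'\|\le\min\{\|Y-v\|,4\sigma\}$ and $\|Y-Y'\|=(\|X\|-2\sigma)_+\le\|X\|^2/(8\sigma)$. If the lemma failed, we would have
\[
\big(\E\|Y-v'\|^2\big)^{1/2}\le\frac\sigma{20}+4\sigma\sqrt{4\cdot10^{-4}}+\frac{\sqrt3}{32}\sigma<0.185\,\sigma,
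\]
a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:dir}}\label{sec:dir}

Since $\E_\xi\ip\xi g^4\le3\|g\|^4$, H\"older's inequality gives $\ip Gg=\frac12\E_\xi|\ip\xi g|\ge\|g\|/\sqrt{12}$. This proves the first claim. Put $Z=\sqrt{2\pi N}\,G$, so that $\|Z\|^2\ge N/2$ almost surely.

We show that $Z$ is close to $g$. First, $\E\ip Zg=\sqrt{2\pi N}\,\E\ip\xi g_+=N$. Next, let $\tau=\ip\xi{\xi'}/N$ for independent uniform sign vectors $\xi,\xi'$. The probability over $g$ that $\ip\xi g$ and $\ip{\xi'}g$ are both positive is $\frac14+\frac1{2\pi}\arcsin\tau$. Using $\E\tau=0$, $\E\tau^2=1/N$ and $\E\tau^4\le3/N^2$, we get
\[
\E\|Z\|^2=N^2\,\E[\tau\arcsin\tau]\le N^2\,\E\big[\tau^2+(\tfrac\pi2-1)\tau^4\big]\le N+2.
\]
Hence $\E\|Z-g\|^2\le2$.

Normalize $v$ to be a unit vector or zero. By (F2), $N=\E\|g^*\|^2=\E\|(I-\Pi)g\|^2+N-\bar r$, so $\E\|(I-\Pi)g\|^2=\bar r$. Since $v(g^*)=v(g)$,
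\[
\E\ip vg^2=\E\ip{v(g)}{g^*}^2=\E\ip v{(I-\Pi)g}^2+\E\|\Pi v\|^2\le\bar r+1.
\]
Therefore $\E\ip vZ^2\le2(\bar r+1)+4$. The bound $\|Z\|^2\ge N/2$ finishes the proof.\qed

\section{Conclusion}

In the real-arithmetic model, an SFNN is provably more expensive to evaluate and differentiate than a DNN. In the range of Theorem~\ref{thm:main}, Monte Carlo and REINFORCE are optimal up to constants. An estimator or surrogate with a better guarantee must therefore rely on assumptions about the network.

The results are worst-case statements about evaluation and differentiation, and do not conflict with the good behavior of surrogates on trained networks. The hard networks have depth proportional to $S$ and use weights of high precision, and the model does not allow rounding or bit extraction at unit cost. Two questions remain open: whether Theorem~\ref{thm:bounded} holds for all algorithms, and what the true cost is when the number of samples exceeds $S$.

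\begin{thebibliography}{99}\small
\bibitem{BS} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22, 1983.
\bibitem{Bengio} Y.~Bengio, N.~L\'eonard and A.~Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
\bibitem{BenOr} M.~Ben-Or. Lower bounds for algebraic computation trees. \emph{STOC}, 1983.
\bibitem{Bolte} J.~Bolte, R.~Boustany, E.~Pauwels and B.~Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation. \emph{ICLR}, 2023.
\bibitem{deBondt} M.~de Bondt. Quasi-translations and singular Hessians. arXiv:1501.05168, 2015.
\bibitem{BCS} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{CEG} R.~Canetti, G.~Even and O.~Goldreich. Lower bounds for sampling algorithms for estimating the average. \emph{Information Processing Letters}, 53, 1995.
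\bibitem{CG} F.~Cucker and D.~Grigoriev. Complexity lower bounds for approximation algebraic computation trees. \emph{Journal of Complexity}, 15, 1999.
\bibitem{FGZ} M.~Feischl, B.~Gr\"a{\ss}le and F.~Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751, 2025.
\bibitem{GN} P.~Gordan and M.~Noether. Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. \emph{Mathematische Annalen}, 10, 1876.
\bibitem{Grigoriev} D.~Grigoriev. Randomized complexity lower bound for arrangements and polyhedra. \emph{Discrete \& Computational Geometry}, 21, 1999.
\bibitem{GK} D.~Grigoriev and M.~Karpinski. Randomized $\Omega(n^2)$ lower bound for knapsack. \emph{STOC}, 1997.
\bibitem{MuProp} S.~Gu, S.~Levine, I.~Sutskever and A.~Mnih. MuProp: unbiased backpropagation for stochastic neural networks. \emph{ICLR}, 2016.
\bibitem{Heintz} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science}, 24, 1983.
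\bibitem{Jang} E.~Jang, S.~Gu and B.~Poole. Categorical reparameterization with Gumbel-softmax. \emph{ICLR}, 2017.
\bibitem{Lee} K.~Lee, J.~Kim, S.~Chong and J.~Shin. Simplified stochastic feedforward neural networks. arXiv:1704.03188, 2017.
\bibitem{Maddison} C.~Maddison, A.~Mnih and Y.~W.~Teh. The Concrete distribution: a continuous relaxation of discrete random variables. \emph{ICLR}, 2017.
\bibitem{MT} G.~Malavolta and S.~A.~K.~Thyagarajan. Homomorphic time-lock puzzles and applications. \emph{CRYPTO}, 2019.
\bibitem{Neal} R.~Neal. Connectionist learning of belief networks. \emph{Artificial Intelligence}, 56, 1992.
\bibitem{Raiko} T.~Raiko, M.~Berglund, G.~Alain and L.~Dinh. Techniques for learning binary stochastic feedforward neural networks. \emph{ICLR}, 2015.
\bibitem{PSA} A.~Shekhovtsov, V.~Yanush and B.~Flach. Path sample-analytic gradient estimators for stochastic binary networks. \emph{NeurIPS}, 2020.
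\bibitem{Strassen} V.~Strassen. Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. \emph{Numerische Mathematik}, 20, 1973.
\bibitem{Tang} Y.~Tang and R.~Salakhutdinov. Learning stochastic feedforward neural networks. \emph{NIPS}, 2013.
\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{REBAR} G.~Tucker, A.~Mnih, C.~Maddison, D.~Lawson and J.~Sohl-Dickstein. REBAR: low-variance, unbiased gradient estimates for discrete latent variable models. \emph{NIPS}, 2017.
\bibitem{Williams} R.~J.~Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.
\bibitem{Wu} W.~Wu, V.~Lecomte, M.~Winer, G.~Robinson, J.~Hilton and P.~Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.
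\end{thebibliography}
\end{document}
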